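\documentclass[12pt]{article}
\usepackage[top=2.0cm, left=2.0cm, bottom=3.0cm, right=2.0cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\sloppy

\title{Detection of Errors in Interpolation Tables:\\ Sharp Lower Bounds beyond the Hankel Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a table of $N=n+1+E+c$ values of a polynomial of degree at most $n$ contain $E$ errors. Hankel polynomials locate the errors if $c\ge E$, and a Hankel determinant of order $E+1$ vanishes on all such tables if $c>E$. We determine what can replace these formulas for $1\le c\le E$, with $E$ fixed and $N$ growing. In characteristic zero, for every choice of nodes, the least degree of a nonzero polynomial vanishing on all such tables is of order $N^{E/c}$. More precisely, the largest number of error patterns on which one polynomial of degree $D\ge c$ can vanish is of order $\min\{N^E,\,DN^{c-1}+D^c\}$. If the nodes fill a finite field and the values lie in its algebraic closure, the order of the least degree is $N^{\lfloor E/c\rfloor}$ instead. In every characteristic, recognizing these tables by zero tests of bounded degree takes of the order of $N^{E-c+1}$ tests, and the Hankel polynomials of shortened tables attain this bound. The general lower bounds on the degree extend to rational interpolation.

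\textbf{Keywords:} Polynomial interpolation, rational interpolation, Hankel polynomials, error locator, Reed--Solomon codes, subspace arrangements, lower bounds

\textbf{MSC 2020:} 41A05, 14N20, 68Q17, 68W30, 94B35.
\end{abstract}

\section{Introduction}

This paper concerns the price of detecting errors in an interpolation table that is too short for the method of Hankel determinants. We say that the table
\begin{equation}
\begin{array}{c|c|c|c|c}
x & x_1 & x_2 & \ldots & x_N\\ \hline
y & y_1 & y_2 & \ldots & y_N
\end{array}
\label{table}
\end{equation}
with distinct nodes \textbf{contains at most $E$ errors} if some polynomial of degree at most $n$ fits at least $N-E$ of its entries. The decisive parameter is the \textbf{excess}
\begin{equation}
c=N-E-n-1,
\label{excess}
\end{equation}
the number of correct values beyond the $n+1$ that determine the polynomial. For $c\le0$ every table has the stated property, so we assume $c\ge1$ and $E\ge1$.

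Uteshev and Baravy \cite{UB}, developing an approach of Jacobi, treat this problem with the aid of the sums and the Hankel polynomials
\begin{equation}
\tau_k=\sum_{j=1}^N\frac{y_jx_j^k}{W'(x_j)},\qquad
\mathcal H_k(x)=
\left|\begin{array}{llll}
\tau_0&\tau_1&\dots&\tau_k\\
\vdots&&&\vdots\\
\tau_{k-1}&\tau_k&\dots&\tau_{2k-1}\\
1&x&\dots&x^k
\end{array}\right|=H_kx^k+\dots ,
\label{hankel}
\end{equation}
where $W(x)=\prod_{j=1}^N(x-x_j)$. By their Theorems 4.4 and 4.5, the zeros of $\mathcal H_E(x)$ are the $E$ erroneous nodes if $n<N-2E$, i.e.\ if $c\ge E$. With one more node, the errors force the identity $H_{E+1}=0$. In Coding Theory such determinants go back to Peterson \cite{Peterson}. The degrees of these expressions in $y_1,\dots,y_N$ depend neither on $N$ nor on the nodes. The same paper points to $c\ge1$ as the natural necessary condition, which leaves the range $1\le c<E$. In this range the polynomial need not be unique, but detection of errors still makes sense, since a generic table is not within $E$ errors of any polynomial. We ask how far the Hankel formulas can be extended.

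Call a nonzero polynomial in $y_1,\dots,y_N$ a \textbf{criterion} if it vanishes on all tables with at most $E$ errors, and let $\alpha$ be the least degree of a criterion. We require only a necessary condition, so a lower bound for $\alpha$ applies to every single equation satisfied by these tables. For instance, it bounds the order of any nontrivial determinant with linear entries that is to replace $H_{E+1}$.

Two cases are classical. For $c=1$ the tables in question fill $\binom NE$ hyperplanes. For $n=0$ the theorem of Li and Li \cite{LiLi} shows that $\alpha$ is the least number of edges in $c$ disjoint cliques covering $N$ vertices. Upper bounds for the degrees of equations can be found by counting coefficients, as Kumar and Volk \cite{KV} do for non-rigid matrices. As for algorithms, the decoder of Guruswami and Sudan \cite{GS} covers, for fixed $E$ and large $N$, only $c\ge E-1$; see \cite{HKS,KRZ} for recent work on list decoding. When $E$ is part of the input, the problem is NP-hard for $c=1$ \cite{GV} and for slowly growing $c$ \cite{GGG}. Unconditional bounds for related degeneracy problems, in a model with a restricted list of tests, were given by Erickson and Seidel \cite{ES}. We are not aware of an earlier determination of the order of $\alpha$ for fixed $2\le c\le E$.

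Our main result is that, in characteristic zero and for \emph{every} set of nodes,
\begin{equation}
\alpha\asymp N^{E/c}\quad\mbox{for }1\le c\le E,
\label{main1}
\end{equation}
whereas $\alpha=E+1$ for $c>E$. The sign $\asymp$ denotes upper and lower bounds with positive constants depending only on $E$. We deduce (\ref{main1}) from a finer statement. Let $\varphi(D)$ be the largest number of $E$-element sets of erroneous nodes such that one nonzero polynomial of degree at most $D$ vanishes on all the corresponding tables. Then, under the same assumptions,
\begin{equation}
\varphi(D)\asymp\min\{N^E,\ DN^{c-1}+D^c\}\quad\mbox{for }D\ge c .
\label{main2}
\end{equation}
The term $DN^{c-1}$ is attained by products of Hankel determinants, and the term $D^c$ by counting coefficients. Thus products of Hankel determinants are optimal up to the degree $N$, but not far beyond it when $1<c<E$.

Section \ref{SHankel} gives these two constructions. In Section \ref{SAny} we prove an upper bound for $\varphi(D)$ that is valid in every characteristic and explicit in all parameters. Section \ref{SZero} contains the proof of (\ref{main1}) and (\ref{main2}). There we count points with constant coordinates on a variety over a differential field. This idea is due to Buium and to Hrushovski and Pillay \cite{HP}, and Binyamini \cite{Bin} obtained B\'ezout-type bounds for such problems. Our argument does not use their theorems; it employs a chain of components with multiplicities in the manner of Philippon's zero estimates \cite{Phil}.

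The assumption on the characteristic is necessary. We show in Section \ref{SFinite} that $\alpha\asymp N^{\lfloor E/c\rfloor}$ if $1\le c\le E$ and the nodes fill a large finite field. The optimal criterion is then an explicit determinant composed of Hankel blocks.

Section \ref{SLoc} returns to error location. In every characteristic, the hypothesis $n<N-2E$ of \cite{UB} turns out to be exactly the condition for the existence of a locator whose degree in the values is bounded independently of $N$. If the table is $s=E-c$ nodes short of this hypothesis, one can delete $s$ nodes in all possible ways and apply the Hankel polynomials, which takes $O(N^{s+1})$ zero tests. We prove that, for fixed $E$, no algorithm based on zero tests of bounded degree does better. Section \ref{SRat} treats tables generated by rational functions.

\medskip
\textbf{Remark 1.1.} Nodes, values and coefficients belong to an algebraically closed field $K$. The numbers $\alpha$ and $\varphi(D)$ are the same over any infinite subfield containing the nodes, such as $\mathbb R$, because vanishing on a subspace is a linear condition on the coefficients. If the nodes lie in $\mathbb F_q$, the values still range over $K$; this excludes trivial criteria like $y_1^q-y_1$.

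\section{The Hankel Determinants and Error Criteria}\label{SHankel}

An $E$-element subset $S$ of $\{1,\dots,N\}$ will be called a \textbf{pattern}. Put
$$
\Lambda_S(x)=\prod_{j\in S}(x-x_j),\qquad
L_S=\{y\in K^N:\ y_j=p(x_j)\mbox{ for all }j\notin S,\mbox{ for some }p,\ \deg p\le n\}.
$$
The subspace $L_S$ has codimension $c$, and the tables with at most $E$ errors form the union of all $L_S$. A polynomial $F(y)$ \textbf{covers} $S$ if it vanishes on $L_S$.

\medskip
\textbf{Problem 1.} Find the largest number $\varphi(D)$ of patterns covered by a nonzero polynomial of degree at most $D$, and the least $D=\alpha$ such that $\varphi(D)=\binom NE$.
\medskip

Set $r=E+c=N-n-1$. The linear forms $\tau_0,\dots,\tau_{N-1}$ are independent, and the Euler--Lagrange equalities give $\sum_jf(x_j)/W'(x_j)=0$ for $\deg f\le N-2$. Hence, if $y\in L_S$ and $\varepsilon_j=y_j-p(x_j)$, then
\begin{equation}
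\tau_k=\sum_{j\in S}\frac{\varepsilon_j}{W'(x_j)}\,x_j^k\quad\mbox{for }0\le k\le r-1 .
\label{syndrome}
\end{equation}
Writing $\Lambda_S(x)=a_0+a_1x+\dots+a_Ex^E$, one gets
\begin{equation}
a_0\tau_k+a_1\tau_{k+1}+\dots+a_E\tau_{k+E}=0\quad\mbox{for }0\le k\le c-1 .
\label{recur}
\end{equation}
Suppose that $c\ge E$ and that all $\varepsilon_j$, $j\in S$, are nonzero. Then the formula of \cite{UB} reads
\begin{equation}
\mathcal H_E(x)\equiv H_E\,\Lambda_S(x),\qquad
H_E=\prod_{j\in S}\frac{\varepsilon_j}{W'(x_j)}\prod_{\substack{i,j\in S\\ i<j}}(x_i-x_j)^2\ne0 .
\label{locator}
\end{equation}
Indeed, the value of $H_E$ follows from (\ref{syndrome}) by the Vandermonde factorization. The first $E$ equations (\ref{recur}) therefore determine $(a_0,\dots,a_E)$ up to a factor, and the coefficients of $\mathcal H_E$ satisfy the same equations.

\begin{example}\label{Ex1}
Find $\alpha$ for a single error and $N=n+4$ or $N=n+3$.
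\end{example}

\textbf{Solution.} For $N=n+4$ the determinant $\tau_0\tau_2-\tau_1^2$ is a criterion. No criterion of degree one exists, since the subspaces $L_S$ span $K^N$. For $N=n+3$ these subspaces are $N$ distinct hyperplanes, and every criterion is divisible by $\prod_{j=1}^N(\tau_1-x_j\tau_0)$. The loss of one node raises $\alpha$ from $2$ to $N$. \qed

\begin{theorem}\label{ThHankel}
If $c>E$, then $H_{E+1}$ is a criterion and $\alpha=E+1$.
\end{theorem}

\textbf{Proof.} The determinant $H_{E+1}$ is a nonzero polynomial in the independent forms $\tau_0,\dots,\tau_{2E}$, and it vanishes on $L_S$ by (\ref{recur}). On the other hand, a criterion vanishes on every table with at most $E$ nonzero values. So each of its monomials involves more than $E$ variables. \qed

This argument also applies to $E=0$. We next give the two constructions for the remaining range.

\begin{theorem}\label{ThConstr}
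\emph{(a)} Any $M\ge1$ patterns are covered by a nonzero polynomial of degree at most $rM^{1/c}$.

\emph{(b)} If $c\le E$ and $N\ge2E$, then
$$
\varphi(D)\ge\min\left\{\lfloor D/c\rfloor,\ \binom{\lfloor N/2\rfloor}{E-c+1}\right\}\binom{\lceil N/2\rceil}{c-1}.
$$
\end{theorem}

\textbf{Proof.} (a) Consider the forms of degree $D=\lfloor rM^{1/c}\rfloor$ in $\tau_0,\dots,\tau_{r-1}$. By (\ref{syndrome}), covering one pattern imposes at most $\binom{D+E-1}{E-1}$ linear conditions on their coefficients. A nonzero solution exists because
$$
\binom{D+r-1}{r-1}\bigg/\binom{D+E-1}{E-1}=\prod_{i=E}^{r-1}\frac{D+i}{i}>\left(\frac{D+1}{r}\right)^c>M .
$$

(b) Let $T$ consist of $E-c+1$ of the first $\lfloor N/2\rfloor$ indices, and delete these nodes. The shortened table has excess $c$ with respect to $c-1$ errors. By Theorem \ref{ThHankel}, its determinant $H_c$ covers every pattern containing $T$. Among these are the $\binom{\lceil N/2\rceil}{c-1}$ patterns whose other elements belong to the last $\lceil N/2\rceil$ indices. Different sets $T$ give different patterns of this kind. Multiply the determinants for as many sets $T$ as the degree $D$ permits. \qed

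\section{Lower Bound: Arbitrary Characteristic}\label{SAny}

Let $b_1,\dots,b_c$ be independent variables, and write
$$
v^S=(\Lambda_S(b_1),\dots,\Lambda_S(b_c)).
$$
We first replace the subspaces $L_S$ by the points $v^S$. This is done with tables generated by fractions with a prescribed denominator, a device used by Cheng and Wan \cite{CW} over finite fields.

\begin{lemma}\label{LemSlice}
Let a nonzero polynomial $F$ of degree at most $D$ cover all patterns of a family $\mathcal S$. Then there is a nonzero $G\in K[b_1,\dots,b_c,v_1,\dots,v_c]$, of degree at most $D$ in each $v_i$, such that
\begin{equation}
G(b,v^S)\equiv0\quad\mbox{for }S\in\mathcal S .
\label{Geq}
\end{equation}
\end{lemma}

\textbf{Proof.} Extend the scalars to $K(b)$; the polynomial $F$ still vanishes on the subspaces $L_S$, $S\in\mathcal S$. Put $B(x)=\prod_{i=1}^c(x-b_i)$ and consider the tables
$$
e_0=\left(x_j^{n+1}\right)_{j=1}^N,\qquad
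e_i=\left(\frac{W(b_i)}{B'(b_i)(x_j-b_i)}\right)_{j=1}^N\quad(1\le i\le c).
$$
Since $W/\Lambda_S$ is monic of degree $n+1+c$, one has
$$
\frac{W(x)}{\Lambda_S(x)B(x)}=x^{n+1}+p(x)+\sum_{i=1}^c u_i^S\,\frac{W(b_i)}{B'(b_i)(x-b_i)},\qquad u_i^S=\frac1{\Lambda_S(b_i)},\quad\deg p\le n .
$$
The left-hand side vanishes at $x_j$ for $j\notin S$. Therefore $e_0+\sum_iu_i^Se_i\in L_S$.

The tables $e_1,\dots,e_c$ form a basis of a complement of $L_S$. Indeed, an inclusion $\sum_iu_ie_i\in L_S$ yields a fraction with denominator $B$ whose numerator has degree at most $n+c$ and has $n+c+1$ zeros. Its residues, and hence all $u_i$, must vanish.

Choose $z\in K^N$ with $F(e_0+z)\ne0$. The polynomial $F(e_0+\epsilon z+\sum_iu_ie_i)$ in $\epsilon$ and $u$ is nonzero. Write it as $\epsilon^k\Phi(\epsilon,u)$ with $\Phi(0,u)\not\equiv0$. For each $S\in\mathcal S$ there is a vector $t^S$ with $z+\sum_it_i^Se_i\in L_S$. Then $\Phi(\epsilon,u^S+\epsilon t^S)\equiv0$, and so $\Phi(0,u^S)=0$. Take for $G$ the polynomial $(v_1\cdots v_c)^D\Phi(0,1/v_1,\dots,1/v_c)$, cleared of denominators in $b$. \qed

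\begin{theorem}\label{ThAny}
For any characteristic, any nodes and any $E,c,D\ge1$, one has
$$
\varphi(D)\le c\,D^c(2EN)^{c-1}.
$$
\end{theorem}

\textbf{Proof.} Let $\mathcal S$ be as in Lemma \ref{LemSlice}. Denote by $\mathcal P_t$ the space of polynomials in $v_1,\dots,v_c$ over $K(b)$ of degree at most $tD$ in each variable. Put $M=(2E-1)(N-E)+1$. We claim that every nonempty family $\mathcal S'\subset\mathcal S$ contains a pattern $S_0$ with the following property: some $P\in\mathcal P_M$ is nonzero at $v^{S_0}$ and zero at $v^S$ for all other $S\in\mathcal S'$.

Among the nonzero polynomials $G\in K[b,v]\cap\mathcal P_1$ satisfying (\ref{Geq}) for $\mathcal S'$, choose one of the least total degree in $(b,v)$. Suppose that all $\partial G/\partial v_i$ are identically zero. Differentiating (\ref{Geq}), we see that all $\partial G/\partial b_i$ satisfy (\ref{Geq}), so they are identically zero by minimality. Then $G$ is a constant or, in characteristic $\chi>0$, a $\chi$th power. The first case contradicts (\ref{Geq}), and the second contradicts minimality. Thus we may assume that $J=\partial G/\partial v_1\not\equiv0$. By minimality again, $J(v^{S_0})\ne0$ for some $S_0\in\mathcal S'$.

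We now recover $\Lambda_S$ from $v^S$ whenever $S\in\mathcal S'$ and $J(v^S)\ne0$. Expand
$$
G(b_1+z,b_2,\dots,b_c,\,v_1+s,v_2,\dots,v_c)=\sum_{k,l}G_{kl}z^ks^l,\qquad G_{kl}\in\mathcal P_1,\quad G_{00}=G,\quad G_{01}=J .
$$
By (\ref{Geq}) this sum vanishes for $v=v^S$ and $s=\Lambda_S(b_1+z)-\Lambda_S(b_1)$. The substitution $z=J^2\zeta$, $s=J\sigma$ at the point $v^S$ turns the equation into
$$
\sigma=-\sum_{2k+l\ge2}G_{kl}J^{2k+l-2}\zeta^k\sigma^l .
$$
It determines the coefficients of $\sigma=\sum_{t\ge1}A_t\zeta^t$ successively. By induction, $A_t$ is a form of degree $2t-1$ in the $G_{kl}$, with integer coefficients independent of $S$. The coefficient of $z^t$ in $s$ equals $A_t/J^{2t-1}$. Consequently the polynomial
$$
Q(x;v)=J^{2E-1}v_1+\sum_{t=1}^EJ^{2E-2t}A_t\,(x-b_1)^t
$$
satisfies $Q(x;v^S)=J(v^S)^{2E-1}\Lambda_S(x)$. Its coefficients belong to $\mathcal P_{2E-1}$; for the first term note that $J$ has degree less than $D$ in $v_1$. Set
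$$
P=J\prod_{j\notin S_0}Q(x_j;v)\in\mathcal P_M .
$$
Then $P(v^{S_0})\ne0$. For any other $S\in\mathcal S'$, either $J(v^S)=0$ or the factor with $j\in S\setminus S_0$ vanishes at $v^S$. This proves the claim.

Apply the claim to $\mathcal S$, remove $S_0$, and repeat. The resulting polynomials have a nonsingular triangular matrix of values. Hence evaluation at the points $v^S$ maps $\mathcal P_M$ onto $K(b)^{\mathcal S}$. The kernel contains $G\mathcal P_{M-1}$, where $G$ is now the polynomial of Lemma \ref{LemSlice}. Therefore
$$
|\mathcal S|\le(MD+1)^c-(MD-D+1)^c\le cD(MD+1)^{c-1},
$$
and it remains to note that $M+1\le2EN$. \qed

Theorems \ref{ThConstr}(a) and \ref{ThAny} together give

\begin{cor}\label{CorAny}
For any characteristic and any nodes,
$$
\left(\frac{\binom NE}{c\,(2EN)^{c-1}}\right)^{1/c}\le\alpha\le r\binom NE^{1/c}.
$$
In particular, for fixed $1\le c\le E$ the degree $\alpha$ grows at least as $N^{(E-c+1)/c}$.
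\end{cor}

We shall see in Section \ref{SFinite} that this exponent cannot be improved for arbitrary fields when $c$ divides $E+1$.

\section{Lower Bound: Characteristic Zero}\label{SZero}

Throughout this section $K$ has characteristic zero and $1\le c\le E$. Introduce the constants
$$
C=(E+1)^{E^2},\qquad\mu=2E^3C,\qquad\kappa=2E^2C(\mu+1)^E .
$$

\begin{theorem}\label{ThZero}
For any nodes and any $D\ge1$, one has
$$
\varphi(D)\le\kappa\max\{D^c,\ DN^{c-1}\}.
$$
\end{theorem}

Let $\mathcal S$ be a nonempty family of patterns and $G$ a polynomial as in Lemma \ref{LemSlice}. We shall group the polynomials $\Lambda_S$ on irreducible varieties. A variety that does not depend on $b$ contains few of them for a geometric reason. A variety that does depend on $b$ occurs with a high multiplicity, and this limits its degree.

Let $\Omega$ be the algebraic closure of $K(b)$. Identify $\Omega^E$ with the set of polynomials
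$$
\Lambda(x)=x^E+\lambda_1x^{E-1}+\dots+\lambda_E ,
$$
and put $R=\Omega[\lambda_1,\dots,\lambda_E]$ and $\mathcal L=\{\Lambda_S:S\in\mathcal S\}$. The functions
$$
v_1=\Lambda(b_1),\ \dots,\ v_c=\Lambda(b_c),\ \lambda_1,\ \dots,\ \lambda_{E-c}
$$
form a system of affine coordinates. Let $R_t\subset R$ consist of the polynomials in these coordinates having degree at most $tD$ in each $v_i$ and at most $t$ in each of $\lambda_1,\dots,\lambda_{E-c}$. Thus $G$ is a nonzero element of $R_1$ vanishing on $\mathcal L$.

The derivation $\partial_i=\partial/\partial b_i$ extends uniquely to $\Omega$, and then to $R$ by the rule $\partial_i\lambda_l=0$. One has $\partial_iv_l=0$ for $l\ne i$, while $\partial_iv_i=\Lambda'(b_i)$ is an affine linear function. Since the coefficients of $\Lambda_S$ belong to $K$, it follows that
\begin{equation}
\partial_iR_t\subset R_{t+1},\qquad f(\Lambda_S)=0\ \Longrightarrow\ (\partial_if)(\Lambda_S)=0 .
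\label{deriv}
\end{equation}

For $A\subset\Omega^E$ denote by $h_A(t)$ the dimension of the space of restrictions of $R_t$ to $A$. The space $R_{st}$ is a sum of $s^E$ monomial multiples of $R_t$, so that
\begin{equation}
h_A(st)\le s^Eh_A(t).
\label{doubling}
\end{equation}

For an irreducible variety $Z\subset\Omega^E$ of dimension $k<E$, let $\delta(Z)$ be the degree of its image under the embedding given by the nonconstant monomials of $R_\mu$. Then $k$ generic elements of $R_\mu$ have exactly $\delta(Z)$ common zeros on $Z$, and any $k$ elements have at most $\delta(Z)$ isolated ones. An irreducible variety of dimension $k$ and degree $\delta$ spans a projective space of dimension at most $\delta+k-1$ \cite[Lecture 18]{Harris}. Hence
\begin{equation}
h_Z(\mu)\le\delta(Z)+k\le E\,\delta(Z).
\label{span}
\end{equation}
We call $Z$ \textbf{constant} if its ideal is generated by elements of $K[\lambda_1,\dots,\lambda_E]$.

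\begin{lemma}\label{LemConst}
If $Z$ is constant and $G$ vanishes on $Z$, then
$$
|\mathcal L\cap Z|\le\delta(Z)\max\{1,N/D\}^{c-1}.
$$
\end{lemma}

\textbf{Proof.} Let $k=\dim Z$, and let $\deg Z$ be the usual degree. First, for every irreducible variety,
\begin{equation}
|\mathcal L\cap Z|\le N^k\deg Z .
\label{grid}
\end{equation}
This is clear for $k=0$. If $k>0$, then fewer than $E$ of the $N$ hyperplanes $\Lambda(x_j)=0$ contain $Z$. Each $\Lambda_S$ lies on $E$ of them, hence on one that does not contain $Z$. Now (\ref{grid}) follows from B\'ezout's inequality by induction on $k$.

Suppose that $k\le c$. The points of $Z$ at infinity form a projective variety of dimension $k-1$ defined over $K$. They are nonzero polynomials $P(x)$ of degree less than $E$, taken up to a factor. Impose on them successively the conditions $P(b_1)=0,\dots,P(b_k)=0$. Before the $l$th step, every irreducible component is defined over the algebraic closure of $K(b_1,\dots,b_{l-1})$ and has a point over that field. This point is a polynomial that cannot vanish at $b_l$. So each step lowers the dimension, and the last one leaves the empty set. Consequently the linear projection
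$$
(v_1,\dots,v_k):Z\longrightarrow\Omega^k
$$
is finite, surjective and of degree $\deg Z$.

If we had $k\ge c$, then this fact, applied to a constant subvariety of $Z$ of dimension $c$, would force $G\equiv0$. Thus $k\le c-1$. Finally, take polynomials $g_1(v_1),\dots,g_k(v_k)$ of degree $D$ with generic zeros. They belong to $R_\mu$ and have $D^k\deg Z$ common zeros on $Z$. Hence $\delta(Z)\ge D^k\deg Z$, and (\ref{grid}) gives $|\mathcal L\cap Z|\le\delta(Z)(N/D)^k$. \qed

\begin{lemma}\label{LemMult}
Let $Z$ be irreducible and not constant, with the prime ideal $\mathfrak p$. Let $I\subset R$ be a set such that $\partial_l^sI\subset\mathfrak p$ for all $1\le l\le c$ and $0\le s\le\mu$. Then the length of $R_{\mathfrak p}/IR_{\mathfrak p}$ exceeds $\mu$.
\end{lemma}

\textbf{Proof.} Suppose that $\partial_l\mathfrak p\subset\mathfrak p$ for every $l$, and let $g$ be an element of the reduced Gr\"obner basis of $\mathfrak p$ in the variables $\lambda_1,\dots,\lambda_E$. As $g$ is monic, $\partial_lg$ is an element of $\mathfrak p$ involving only standard monomials, so it is zero. The common constants of all $\partial_l$ in $\Omega$ form the field $K$. Thus $Z$ would be constant.

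Therefore there are $\partial=\partial_l$ and $f\in\mathfrak p$ with $\partial f\notin\mathfrak p$. By the Leibniz rule, the sets
$$
\mathfrak q_s=\{P\in R_{\mathfrak p}:\ P,\partial P,\dots,\partial^sP\in\mathfrak pR_{\mathfrak p}\}
$$
are ideals. For $s\ge1$ one has $f^s\in\mathfrak q_{s-1}$ and $\partial^sf^s\equiv s!\,(\partial f)^s\not\equiv0$ modulo $\mathfrak p$. Hence
$$
R_{\mathfrak p}\supsetneq\mathfrak q_0\supsetneq\dots\supsetneq\mathfrak q_\mu\supset IR_{\mathfrak p},
$$
as required. \qed

\textbf{Proof of Theorem \ref{ThZero}.} Choose a nonempty subset $\mathcal M\subset\mathcal L$ for which the ratio $\rho=h_{\mathcal M}(\mu)/|\mathcal M|$ is minimal. Then
\begin{equation}
|A|\le h_A(\mu)/\rho\quad\mbox{for every }A\subset\mathcal L .
\label{minimal}
\end{equation}
Let $I_t$ be the space of elements of $R_t$ vanishing on $\mathcal M$, and let $T_t$ be its zero set. The sets $T_t$ decrease with $t$, contain $\mathcal M$, and lie in the hypersurface $G=0$.

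Put $t_i=(E+1)^i\mu$ for $0\le i\le E$. At a point of $\mathcal M$, the local dimensions of the $E+1$ sets $T_{t_0},\dots,T_{t_E}$ form a nonincreasing sequence in $\{0,\dots,E-1\}$. Two consecutive terms coincide. So the point lies on a common irreducible component of $T_{t_i}$ and $T_{t_{i+1}}$ for some $i<E$. Denote by $\mathcal Z_{ik}$ the set of common components of $T_{t_i}$ and $T_{t_{i+1}}$ having dimension $k$. The varieties of these $E^2$ classes cover $\mathcal M$.

Fix $i$ and $k$, and write $t=t_i$. Each $Z\in\mathcal Z_{ik}$, with the prime ideal $\mathfrak p$, is also a component of $T_{Et}$. Let $\ell(Z)\ge1$ be the length of $R_{\mathfrak p}/I_{Et}R_{\mathfrak p}$. Since $Et+\mu\le t_{i+1}$, the relations (\ref{deriv}) give $\partial_l^sI_{Et}\subset I_{t_{i+1}}\subset\mathfrak p$ for $s\le\mu$. By Lemma \ref{LemMult},
\begin{equation}
\ell(Z)>\mu\quad\mbox{if $Z$ is not constant.}
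\label{big}
\end{equation}
We next prove that
\begin{equation}
\sum_{Z\in\mathcal Z_{ik}}\ell(Z)\,\delta(Z)\le C\rho\,|\mathcal M| .
\label{sum}
\end{equation}
Take generic $g_1,\dots,g_k\in R_\mu$. They have $\delta(Z)$ common zeros on each $Z\in\mathcal Z_{ik}$, and none of these lies on another component of $T_t$. The set $A$ of all these points consists of isolated zeros of the ideal $(I_t,g_1,\dots,g_k)$, which is generated by elements of $R_t$. Let $\mathcal O_a$ be the local ring of $\Omega^E$ at $a$. By Theorem \ref{ThApp} of the Appendix, and since $I_t\subset I_{Et}$, the map
$$
R_{Et}\longrightarrow\prod_{a\in A}\mathcal O_a/(I_{Et},g_1,\dots,g_k)
$$
is surjective. Its kernel contains $I_{Et}$, so the dimension of the product is at most $h_{\mathcal M}(Et)$.

For $a\in A\cap Z$, the ring $\mathcal O_a/(I_{Et})$ has the single minimal prime $\mathfrak p$, and $g_1,\dots,g_k$ is a system of parameters in it. The length of the quotient by a system of parameters is at least the multiplicity of that system. By the associativity formula, this multiplicity is a positive integer multiple of $\ell(Z)$; see \cite[\S14]{Mats} for both facts. Thus the left-hand side of (\ref{sum}) is at most $h_{\mathcal M}(Et)$. Finally, (\ref{doubling}) gives
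$$
h_{\mathcal M}(Et)\le h_{\mathcal M}(t_E)\le Ch_{\mathcal M}(\mu)=C\rho\,|\mathcal M| ,
$$
which proves (\ref{sum}).

If $Z\in\mathcal Z_{ik}$ is not constant, then (\ref{minimal}), (\ref{span}) and (\ref{big}) yield
$$
|\mathcal M\cap Z|\le\frac{E\,\delta(Z)}{\rho}\le\frac{E}{\rho\mu}\,\ell(Z)\,\delta(Z).
$$
By (\ref{sum}), such varieties from all the classes contain at most $E^3C|\mathcal M|/\mu=|\mathcal M|/2$ points of $\mathcal M$. The other points lie on constant varieties. Lemma \ref{LemConst} and (\ref{sum}) now give
$$
\frac{|\mathcal M|}{2}\le E^2C\rho\,|\mathcal M|\max\{1,N/D\}^{c-1}.
$$
On the other hand, (\ref{minimal}) implies $\rho\,|\mathcal S|\le\dim R_\mu\le(\mu+1)^ED^c$. The last two inequalities show that $|\mathcal S|\le\kappa D^c\max\{1,N/D\}^{c-1}$. \qed

\begin{cor}\label{CorMain}
In characteristic zero, for $1\le c\le E$ and any nodes, one has
$$
\frac{N^{E/c}}{\kappa E^E}\le\alpha\le2E\,N^{E/c},
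$$
and $\varphi(D)\asymp\min\{N^E,\ DN^{c-1}+D^c\}$ for all $D\ge c$.
\end{cor}

\textbf{Proof.} Theorem \ref{ThZero} gives $(N/E)^E\le\kappa\max\{\alpha^c,\alpha N^{c-1}\}$. The lower bound for $\alpha$ follows, since
$$
E-c+1-\frac Ec=\frac{(E-c)(c-1)}{c}\ge0 .
$$
The upper bound is contained in Corollary \ref{CorAny}.

The upper bound for $\varphi(D)$ follows from Theorem \ref{ThZero} and $\varphi(D)\le\binom NE$. A linear form covers one pattern, so $\varphi(D)\ge1$; this settles the lower bound for $N<2E$. For $N\ge2E$, parts (a) and (b) of Theorem \ref{ThConstr} give lower bounds of the orders $\min\{N^E,D^c\}$ and $\min\{N^E,DN^{c-1}\}$ respectively. \qed

\section{Nodes in a Finite Field}\label{SFinite}

\begin{example}\label{Ex2}
Let the nodes be all the $N=q$ elements of $\mathbb F_q$, and let $E=3$, $c=2$. Find a criterion of degree $O(N)$.
\end{example}

\textbf{Solution.} The system (\ref{recur}) has two equations in four unknowns. The coefficients of $\Lambda_S$ belong to $\mathbb F_q$, so raising the equations to the $q$th power gives two more. Hence
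$$
\left|\begin{array}{llll}
\tau_0&\tau_1&\tau_2&\tau_3\\
\tau_1&\tau_2&\tau_3&\tau_4\\
\tau_0^q&\tau_1^q&\tau_2^q&\tau_3^q\\
\tau_1^q&\tau_2^q&\tau_3^q&\tau_4^q
\end{array}\right|=0
$$
for every table with at most three errors. This determinant is a nonzero polynomial, as shown below, and has degree $2N+2$. In characteristic zero every criterion has degree at least of order $N^{3/2}$. \qed

Stacking of Hankel systems is familiar from the decoding of interleaved Reed--Solomon codes \cite{BKY}, and the use of nodes in a subfield from \cite{GX}. It turns out to give the right order of $\alpha$.

\begin{theorem}\label{ThFinite}
Let the nodes be all the $N=q$ elements of $\mathbb F_q\subset K$. Let $1\le c\le E$ and $s=\lfloor E/c\rfloor$. If $q$ is sufficiently large in terms of $E$, then
$$
\frac{N^s}{cE^E}\le\alpha\le(E+1)N^s .
$$
\end{theorem}

\textbf{Proof.} Write each $t\in\{0,\dots,E\}$ as $t=ic+k$ with $0\le k<c$, so that $i\le s$. Form the matrix of order $E+1$ whose row number $t$ is
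$$
\left(\tau_k^{q^i},\ \tau_{k+1}^{q^i},\ \dots,\ \tau_{k+E}^{q^i}\right).
$$
On $L_S$ it annihilates the vector $(a_0,\dots,a_E)$ by (\ref{recur}). Its determinant has degree at most $(E+1)q^s$, and we must check that it is not identically zero.

Replace the powers $\tau_l^{q^i}$ by independent variables $z_{il}$. Let $c_i\le c$ be the number of rows with a given $i$. Setting $z_{il}=1$ for $l=ic+c_i-1$ and $z_{il}=0$ otherwise, one gets a permutation matrix. So the new determinant is a nonzero polynomial. Its degree in each variable is at most $c<q$. The substitution $z_{il}=\tau_l^{q^i}$ therefore sends its distinct monomials to distinct monomials. This proves the upper bound.

For the lower bound, apply Lemma \ref{LemSlice} to a criterion of degree $\alpha$. For large $q$ there are $c$ distinct monic irreducible polynomials of degree $s$ over $\mathbb F_q$; let $\beta_i$ be a zero of the $i$th one. Successively for $i=1,\dots,c$, divide $G$ by the highest power of $b_i-\beta_i$ that divides it, and set $b_i=\beta_i$. This yields a nonzero polynomial in $v$, of total degree at most $c\alpha$, vanishing at all the points
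$$
(\Lambda_S(\beta_1),\dots,\Lambda_S(\beta_c))\in(\mathbb F_{q^s})^c .
$$
By the Schwartz--Zippel lemma, there are at most $c\alpha q^{s(c-1)}$ distinct such points. Each point determines $\Lambda_S$ modulo a polynomial of degree $sc\le E$ over $\mathbb F_q$, so it comes from at most $q^{E-sc}$ patterns. Hence $(q/E)^E\le\binom qE\le c\alpha q^{E-s}$. \qed

Thus the conclusion of Corollary \ref{CorMain} fails in positive characteristic whenever $c$ does not divide $E$. If $c$ divides $E+1$, then $\lfloor E/c\rfloor=(E-c+1)/c$, which is the exponent of Corollary \ref{CorAny}.

\section{Error Locators and Zero Tests}\label{SLoc}

Call a polynomial $L(x;y)$ a \textbf{locator} if it has the following two properties:
\begin{itemize}
\item[(a)] $L(x_j;y)=0$ whenever $y$ differs from the table of a polynomial of degree at most $n$ at exactly $E$ nodes, and $x_j$ is one of them;
\item[(b)] $L(x_j;y)$ is not identically zero in $y$ for at least one node $x_j$.
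\end{itemize}
Condition (b) only excludes the multiples of $W(x)$. We allow any degree in $x$ and any number of false zeros. By (\ref{locator}), the Hankel polynomial $\mathcal H_E(x)$ is a locator of degree $E$ in $y$ if $c\ge E$.

\begin{theorem}\label{ThLoc}
Let $E\ge2$, and let $\beta$ be the least degree in $y$ of a locator. If $c\ge E$, then $\beta=E$. If $1\le c<E$, then $\beta\asymp N^{(E-1)/c}$ in characteristic zero, and in any characteristic $\beta\ge\gamma N^{(E-c)/c}$ with $\gamma>0$ depending only on $E$.
\end{theorem}

\textbf{Proof.} Let $\alpha_j$ be the least degree of a criterion for $E-1$ errors in the table with the node $x_j$ deleted. This problem has the same excess $c$. We show that $\beta=\min_j\alpha_j$.

Let $L$ be a locator and $F(y)=L(x_j;y)\not\equiv0$. The tables with nonzero errors at all nodes of $S$ are dense in $L_S$, so $F$ covers every pattern containing $j$. The corresponding subspaces are invariant under changes of $y_j$. Expanding $F$ in powers of $y_j$, we find that any nonzero coefficient is a criterion for the shortened table. Conversely, if $F$ is such a criterion, then $F(y)W(x)/(x-x_j)$ is a locator.

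It remains to apply Theorem \ref{ThHankel} and Corollaries \ref{CorMain} and \ref{CorAny}, with $N-1$ and $E-1$ in place of $N$ and $E$. \qed

Instead of one formula of high degree, one may try to use many formulas of low degree.

\medskip
\textbf{Problem 2.} For given nodes, decide whether the table (\ref{table}) contains at most $E$ errors by a finite decision tree, each step of which tests whether some polynomial in $y$ vanishes.
\medskip

The polynomials may depend arbitrarily on the nodes and on the previous answers. Their evaluation is free of charge.

\begin{theorem}\label{ThTests}
Let $1\le c\le E$, and let the nodes be arbitrary.

\emph{(a)} Problem 2 can be solved by at most $(c+1)(N+2c)\binom N{E-c}$ tests of degree at most $c$.

\emph{(b)} A solution with tests of degree at most $D$ performs, on some table, at least
$$
\binom NE\Big/\left(cD^c(2EN)^{c-1}\right)
$$
tests. Thus for fixed $E$ and fixed $D\ge c$ the optimal number of tests is of order $N^{E-c+1}$.

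\emph{(c)} In characteristic zero, if all tests have degree at most $N$, then on some table the sum of the degrees of the tests performed is at least $\binom NE/(\kappa N^{c-1})$.
\end{theorem}

\textbf{Proof.} (a) The table contains at most $E$ errors if and only if the deletion of some $E-c$ nodes leaves a table with at most $c$ errors. Each such shortened table has $n+1+2c$ nodes. For every $e\in\{0,\dots,c\}$, test its Hankel polynomial $\mathcal H_e(x)$ at all its nodes, where $\mathcal H_0\equiv1$. If exactly $e$ zeros are found, delete these nodes too. Then check by at most $2c$ linear tests whether the remaining values fit a polynomial of degree at most $n$, and accept if they do. An acceptance is always correct. By (\ref{locator}), a shortened table with exactly $e\le c$ errors is accepted.

(b), (c) We use the standard generic path argument \cite{BCS}. Discard the tests that are identically zero, and follow the path on which every answer is ``nonzero''. Let $F_1,\dots,F_t$ be the polynomials tested on it. The tables following this path form a nonempty Zariski open set, which is not contained in the union of the $L_S$. So the path ends with rejection, and $F_1\cdots F_t$ vanishes on every $L_S$. Since $L_S$ is irreducible, each pattern is covered by one of the factors. Therefore
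$$
\sum_{i=1}^t\varphi(\deg F_i)\ge\binom NE .
$$
Now (b) follows from Theorem \ref{ThAny} and part (a), and (c) follows from Theorem \ref{ThZero}. \qed

\textbf{Remark 6.1.} Theorem \ref{ThTests} concerns zero tests only. It says nothing about algorithms that test signs of real numbers or inspect the digits of the values.

\section{Rational Interpolation}\label{SRat}

Let now $N=n+m+1+E+c$ with $c\ge1$. Replace $L_S$ by the set $L_S^{\rm rat}$ of tables such that $y_j=p(x_j)/q(x_j)$ for all $j\notin S$, where $\deg p\le n$, $\deg q\le m$, and $q$ does not vanish at these nodes. Define $\varphi^{\rm rat}(D)$ and $\alpha^{\rm rat}$ accordingly.

\begin{theorem}\label{ThRat}
For all $n$ and $m$, the bounds of Theorems \ref{ThAny} and \ref{ThZero} hold for $\varphi^{\rm rat}(D)$, under the respective assumptions on $c$ and on the characteristic. In characteristic zero, for fixed $m$ and fixed $1\le c\le E$, the degree $\alpha^{\rm rat}$ is of order $N^{E/c}$ as $N\to\infty$, uniformly in the nodes.
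\end{theorem}

\textbf{Proof.} Let $F\not\equiv0$ vanish on $L_S^{\rm rat}$ for $S\in\mathcal S$. Fix coprime polynomials $p_0,q_0$ of degrees exactly $n,m$, with $q_0$ nonzero at all nodes. Let $y^0$ be the table of $p_0/q_0$, and let $F_*(z)$ be the nonzero homogeneous component of the lowest degree in $F(y^0+z)$. For $\deg p_1\le n$, $\deg q_1\le m$ and a vector $e$ supported on $S$, the polynomial $F$ vanishes on the curve
$$
y_j(\epsilon)=\frac{p_0+\epsilon p_1}{q_0+\epsilon q_1}(x_j)+\epsilon e_j
=y_j^0+\epsilon\left(\frac{p_1q_0-p_0q_1}{q_0^2}(x_j)+e_j\right)+O(\epsilon^2).
$$
Hence $F_*$ vanishes at its tangent vector. The map $(p_1,q_1)\mapsto p_1q_0-p_0q_1$ has a one-dimensional kernel, so its image consists of all polynomials of degree at most $n+m$. Therefore $F_*\left(y_1/q_0(x_1)^2,\dots,y_N/q_0(x_N)^2\right)$ covers all patterns of $\mathcal S$ in the polynomial problem of degree $n+m$. That problem has the same excess $c$. This proves the first assertion, and the lower bound for $\alpha^{\rm rat}$ follows as in Corollary \ref{CorMain}.

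For the upper bound put $r'=E+c+2m$ and assume $N\ge r'$. If $y\in L_S^{\rm rat}$, then $y_jq(x_j)\Lambda_S(x_j)=p(x_j)\Lambda_S(x_j)$ for every $j$. By the Euler--Lagrange equalities, $\tau_0,\dots,\tau_{r'-1}$ satisfy the linear recurrence with the characteristic polynomial $q\Lambda_S$. For a dense set of denominators, $q$ has $m$ simple zeros $\theta_1,\dots,\theta_m$ distinct from the nodes, and then
$$
\tau_k=\sum_{j\in S}w_jx_j^k+\sum_{i=1}^mw_i'\theta_i^k\quad\mbox{for }0\le k<r' .
$$
These are polynomials of degree at most $r'$ in the $E+2m$ parameters $w,w',\theta$. A polynomial of degree at most $D$ in $\tau_0,\dots,\tau_{r'-1}$ thus vanishes on $L_S^{\rm rat}$ as soon as its coefficients satisfy at most $(r'D+1)^{E+2m}$ linear conditions. It has $\binom{D+r'}{r'}\ge D^{r'}/r'!$ coefficients. So a criterion exists if $D^c$ exceeds $\binom NE$ times a constant depending on $E$ and $m$. \qed

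\section{Conclusions}

The Hankel formulas for erroneous tables have the least possible degree in the values, and they hold in the whole range where a degree bounded in terms of $E$ is possible. Beyond that range, for fixed $E$, each missing node multiplies the necessary number of zero tests of bounded degree by a factor of order $N$. A single criterion needs degree of order $N^{E/c}$ in characteristic zero, however the nodes are placed.

Several questions remain open. Our constant $\kappa$ grows very quickly with $E$. The criteria of order $N^{E/c}$ are obtained by counting coefficients, and an explicit determinantal formula for them would be of interest. Finally, for arbitrary nodes in positive characteristic we have proved only the exponent $(E-c+1)/c$. Is the exponent $\lfloor E/c\rfloor$ of Theorem \ref{ThFinite} always a lower bound?

\section{Appendix: Interpolation at Isolated Zeros}

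We keep the notation of Section \ref{SZero}. The next statement follows from the classical theory of the Bezoutian \cite{SS}. We give a proof because the zero set may have components of positive dimension. We use Wiebe's lemma \cite[Section 2.3]{BH}: if $z_1,\dots,z_E$ generate the maximal ideal of a regular local ring of dimension $E$, and the elements $g_i=\sum_kg_{ik}z_k$, $1\le i\le E$, form a system of parameters, then $\det[g_{ik}]\notin(g_1,\dots,g_E)$.

\begin{theorem}\label{ThApp}
Let an ideal $\mathfrak a\subset R$ be generated by elements of $R_t$, and let $A$ be a finite set of its isolated zeros. Then the map $R_{Et}\to\prod_{a\in A}\mathcal O_a/\mathfrak a\mathcal O_a$ is surjective.
\end{theorem}

\textbf{Proof.} Generic linear combinations $g_1,\dots,g_E\in R_t$ of the generators form a system of parameters at every $a\in A$. It suffices to prove that $R_{Et}$ maps onto the finite-dimensional algebra $Q=\prod_{a\in A}\mathcal O_a/(g_1,\dots,g_E)$. By the Chinese remainder theorem, $R$ maps onto $Q$.

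Let $\xi$ denote the coordinates $(v_1,\dots,v_c,\lambda_1,\dots,\lambda_{E-c})$, and let $\eta$ be a second copy of them. Divided differences give
$$
g_i(\xi)-g_i(\eta)=\sum_{k=1}^Eg_{ik}(\xi,\eta)(\xi_k-\eta_k),
$$
where $g_{ik}$ belongs to $R_t$ as a polynomial in $\xi$. So $\Delta=\det[g_{ik}]$ belongs to $R_{Et}$ as a polynomial in $\xi$. By Cramer's rule, $(\xi_k-\eta_k)\Delta=0$ in $Q\otimes Q$. Hence $f(\xi)\Delta=f(\eta)\Delta$ in $Q\otimes Q$ for every $f\in R$. It follows that
$$
\{(\mathrm{id}\otimes\psi)\Delta:\ \psi\mbox{ is a linear functional on }Q\}
$$
is an ideal of $Q$, and it is contained in the image of $R_{Et}$. If this ideal were proper, all its elements would vanish at some $a\in A$, which means that $\Delta(a,\eta)=0$ in $Q$. But $g_i(\eta)=\sum_kg_{ik}(a,\eta)(\eta_k-a_k)$, so this contradicts Wiebe's lemma. \qed

\end{document}
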